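# HIGHER INTEGRABILITY IN THE NECESSARY CONDITIONS FOR VARIATIONAL PROBLEMS WITHOUT GROWTH ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $u$ be a locally bounded scalar minimizer of
$$\int_\Omega [f(\|\nabla v(x)\|)+g(x,v(x))]\,dx,$$
where $f$ is any real-valued symmetric convex function and $g_v$ is locally dominated by an integrable function. We show that the Euler–Lagrange equation $\operatorname{div}p=g_v(\cdot,u)$ holds with a selection $p$ from the subdifferential that is in $L^q_{loc}$ whenever $g_v(\cdot,u)$ is, for $1\le q<\infty$. For $q>1$ we give an interior estimate whose constant depends only on $q$ and on the dimension. In dimension at least two, the exponent cannot be improved in this class of integrands.

**Key words.** Euler–Lagrange equation, Pontryagin Maximum Principle, higher integrability

**AMS subject classification.** 49K10, 49N60

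## 1. Introduction

We study a solution $u$ to the problem of minimizing
$$\int_\Omega [f(\|\nabla v(x)\|)+g(x,v(x))]\,dx\qquad\text{on } v_0+W^{1,1}_0(\Omega),\tag{1.1}$$
with $f$ convex and possibly not differentiable. Write $F(\xi)=f(\|\xi\|)$. The necessary condition proposed by Cellina [7] asks for an integrable field $p$ such that
$$p(x)\in\partial F(\nabla u(x))\ \text{ a.e.},\qquad \operatorname{div}p=g_v(\cdot,u).$$
The inclusion says that $\nabla u(x)$ maximizes $\xi\mapsto\langle p(x),\xi\rangle-F(\xi)$, so this is a form of the Maximum Principle. Cellina and Mazzola [8] proved it for locally bounded $u$, provided that
$$\partial f^+(t)\le Kf(t)\quad\text{for large } t,\tag{1.2}$$
where $\partial f^+$ is the right derivative.

Their result was extended to more general Lagrangians in [2]. The equation has been obtained without upper growth bounds, under various other hypotheses, in [12, 3, 5], and for systems in [6, 17]. These papers give the integrability of $p$, or that of $F^*(p)$.

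The results known to us in which the integrability of $p$ improves with that of $g_v$ require more structure. Cianchi and Maz'ya [9] prove $p\in W^{1,2}_{loc}$ for data in $L^2$, when $tf''(t)/f'(t)$ lies between two positive constants. The Lipschitz bounds of Beck and Mingione [1], like the recent ones of [13] for $g=0$, need two-sided control of $D^2F$ at infinity. Closest in form to our result are the $L^q$ bounds for the transport density [10, 11, 19], which correspond to one particular $f$, the indicator function of $[-1,1]$.

Our aim is to show that, for every real-valued symmetric convex $f$, the field $p$ can be chosen locally as integrable as its divergence, in the range $1\le q<\infty$. We do not assume (1.2), differentiability, strict convexity or coercivity. The main point is the estimate (2.1) below. The existence of $p\in L^1_{loc}$, which is close to the results quoted above, is obtained along the way.

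The proof uses a second order identity of the kind exploited in [9, 10]. It also uses a decomposition of Calderón–Zygmund type produced by an auxiliary minimum problem, which for the Laplacian is a variant of partial balayage [16].

## 2. Necessary conditions

We use [18] for convex analysis and [15] for elliptic regularity. Balls of radius $R$ are denoted by $B_R$, and $F^*$ is the conjugate of $F$. A *solution* is a minimizer of (1.1) for which $f(\|\nabla u\|)$ and $g(\cdot,u)$ are integrable.

**Theorem 2.1.** *Let $\Omega\subset\mathbb R^n$ be open and bounded, and let $f:\mathbb R\to\mathbb R$ be symmetric and convex. Let $g$ and $g_v$ be Carathéodory functions such that, for every $U$, $|g_v(x,v)|\le\xi_U(x)$ for $|v|\le U$, with $\xi_U\in L^1_{loc}(\Omega)$. Let $u$ be a locally bounded solution to (1.1), and set $h=g_v(\cdot,u)$.*

*Then there is a selection $p\in L^1_{loc}(\Omega)$ from $x\mapsto\partial F(\nabla u(x))$ such that $\operatorname{div}p=h$ in the sense of distributions and, for every $1<q<\infty$ and every ball $B_R\Subset\Omega$,*
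$$\Big(\frac1{R^n}\int_{B_{R/2}}\|p\|^q\Big)^{1/q}\le C\,\partial f^+\Big(\frac CR\operatorname*{osc}_{B_R}u\Big)+CR\Big(\frac1{R^n}\int_{B_R}|h|^q\Big)^{1/q},\tag{2.1}$$
*where $C$ depends only on $n$ and $q$. In particular, $h\in L^q_{loc}(\Omega)$ implies $p\in L^q_{loc}(\Omega)$.*

Since $\|p\|\le\partial f^+(\|\nabla u\|)$, condition (1.2) gives $p\in L^1(\Omega)$, so the theorem of [8] is included. Without (1.2), global integrability can fail (Example 2).

Since $\|p\|\,\|\nabla u\|\ge f(\|\nabla u\|)-f(0)$, the theorem also gives information on $u$. For instance, if $f(t)\ge t^a$ for large $t$, with $a>1$, and $h\in L^q_{loc}$, then $\|\nabla u\|^{a-1}\in L^q_{loc}$, with no upper bound on $f$. The case $q=\infty$ is not settled here.

From now on $C$ denotes constants that depend only on $n$ and on the exponents involved, never on $f$. If $p\in\partial F(\nabla v)$, then $\langle p,\nabla v\rangle=\|p\|\,\|\nabla v\|$ and
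$$\|p\|\le\partial f^+(k)+k^{-1}\|p\|\,\|\nabla v\|\qquad\text{for every }k>0.\tag{2.2}$$

**Lemma 2.2.** *Assume that $f(0)=0$, that $p$, $F^*(p)$ and $h$ are locally integrable on an open set $\omega$, and that $\operatorname{div}p=h$.*

(i) *If $z\in W^{1,1}(\omega)\cap L^\infty(\omega)$ has compact support and $F(\varepsilon\nabla z)\in L^1$ for some $\varepsilon>0$, then $\int\langle p,\nabla z\rangle=-\int hz$.*

(ii) *If $\omega=B_2$ and $p\in\partial F(\nabla v)$ a.e., where $v\in W^{1,1}_{loc}$, $|v|\le1$ and $F(\nabla v)\in L^1_{loc}$, then*
$$\int_{B_1}\|p\|\,\|\nabla v\|\le C\Big(\partial f^+(8)+\int_{B_2}|h|\Big).$$

*Proof.* (i) The identity holds for the mollifications $z_j$ of $z$. By symmetry and Jensen's inequality, $\varepsilon|\langle p,\nabla z_j\rangle|$ is bounded by $F^*(p)$ plus the mollification of $F(\varepsilon\nabla z)$. This bound converges in $L^1_{loc}$, so we can pass to the limit.

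(ii) Apply (i) to $z=(v+2-4(\|x\|-1)_+)_+$, which lies between $0$ and $3$ and is positive on $B_1$. On $\{z>0\}$,
$$\langle p,\nabla z\rangle\ge\|p\|(\|\nabla v\|-4)\ge\tfrac12\|p\|\,\|\nabla v\|-4\,\partial f^+(8).\qquad\square$$

## 3. Estimates for regular problems

We call $F$ *regular* if it is smooth and $D^2F$ lies between two positive multiples of the identity. In this section $F$ is regular and $v$ is a weak solution of
$$\operatorname{div}p=h,\qquad p=\nabla F(\nabla v),\qquad h\in L^\infty,\tag{3.1}$$
in a neighborhood of the closed ball under consideration. Then $v\in C^1\cap W^{2,2}_{loc}$, see [15, Chapter 8]. We set
$$t=\|\nabla v\|,\qquad s=\|p\|=f'(t).$$

The first lemma is a density estimate, proved by De Giorgi's method.

**Lemma 3.1.** *Let $0<\varepsilon\le M$ and $v\le v(x_0)+M$ on $B_r(x_0)$. Set $A=\{x\in B_r(x_0):v(x)>v(x_0)-\varepsilon\}$. If $h\ge-f'(3M/r)/r$ on $A$, then $|A|\ge C^{-1}(\varepsilon r/M)^n$.*

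*Proof.* Let $k=3M/r$. For $0\le\tau<\varepsilon$, set
$$z_\tau=(v-v(x_0)+\varepsilon-\tau-k\|x-x_0\|)_+,\qquad A_\tau=\{z_\tau>0\}\subset A.$$
This function has compact support in the ball and is at most $2M$. Since $(s-f'(k))(t-k)\ge0$,
$$f'(k)\int_{A_\tau}(t-k)\le\int_{A_\tau}s(t-k)\le\int\langle p,\nabla z_\tau\rangle=-\int hz_\tau\le kf'(k)|A_\tau|.$$
Hence $\int\|\nabla z_\tau\|\le3k|A_\tau|$. By Sobolev's inequality, $I(\tau)=\int z_\tau$ satisfies $I\le Ck|A_\tau|^{1+1/n}$.

Now $I>0$ and $I'=-|A_\tau|$ a.e. on $(0,\varepsilon)$. Integrating the resulting differential inequality gives $I(0)\ge\varepsilon^{n+1}/(Ck^n)$. Therefore $|A_0|\ge(\varepsilon/k)^n/C$. $\square$

The next lemma is the central step. If the set $\{t>1\}$ is small, then $v$ is close to a $1$-Lipschitz function, and its gradient lines in that set are almost straight on average. Along straight gradient lines, and for $h=0$, the function $s^{-1/(2n)}$ is concave. We compare it with a function that is convex along these lines.

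**Lemma 3.2.** *Let $\ell\ge2$ be an integer, $L=8^{2n}$ and $c=1/(4n^2(n+1))$. Assume that $f'(1)=1$, and that $|v|\le\frac14$ and $|h|\le1$ on $B_2$. Set*
$$\Sigma=B_2\cap\{s>1\},\qquad m=\int_\Sigma s,\qquad\mu=\int_\Sigma t.$$
*Then*
$$\int_{B_{1/2}\cap\{s>L\}}s\le C\int_{B_2}|h|^{2\ell}+C\mu^c\,m.$$

*Proof.* We may assume $0<\mu<4^{-2n}$, since otherwise there is nothing to prove. On $\{t>0\}$ put $\nu=\nabla v/t$, write $\phi_\nu$ for the derivative of $\phi$ in the direction $\nu$, and set
$$H=\operatorname{div}\nu,\qquad\kappa=\nu_\nu,\qquad\Theta=1+|H|.$$
Equation (3.1) reads $s_\nu+sH=h$. In particular $|s_\nu|\le s\Theta$ on $\Sigma$.

*a) A basic inequality.* With $P=I-\nu\otimes\nu$ we have $D\nu=PD^2v/t$ and $\kappa=P\nabla t/t$. Since $PD^2vP$ is symmetric,
$$\operatorname{tr}((D\nu)^2)\ge H^2/n,\qquad\langle\kappa,\nabla s\rangle=tf''(t)\|\kappa\|^2\ge0.$$
Let $\Psi(x,s)\ge0$ be locally Lipschitz and nondecreasing in $s$. Assume that it vanishes for $s\le1$ and for $x$ outside a compact subset of $B_2$. The identity $\int\operatorname{tr}(D\nu\,DY)=\int H\operatorname{div}Y$ holds for every $Y\in W^{1,2}$ with compact support in $\{t>0\}$. Taking $Y=\Psi(x,s(x))\nu$, we obtain
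$$\int\Big[\frac1n\Psi H^2+\langle\kappa,\Psi_x\rangle-H\operatorname{div}(\Psi\nu)\Big]\le0,\tag{3.2}$$
where $\Psi_x$ is the partial gradient at fixed $s$.

Choose $\Psi=(s-1)_+\zeta^2$, with $\zeta\in C_c^\infty(B_2)$ a cut-off function equal to $1$ on $B_{3/2}$. On $\Sigma$ we have $\operatorname{div}((s-1)\nu)=h-H$. An integration by parts gives
$$\int(s-1)_+\langle\kappa,\nabla\zeta^2\rangle=-\int_\Sigma\big[(h-H)(\zeta^2)_\nu+(s-1)\langle D^2(\zeta^2)\nu,\nu\rangle\big].$$
Thus (3.2) yields $\int_\Sigma\zeta^2(\frac{s-1}n+1)H^2\le C\int_\Sigma s(\zeta|H|+1)$, and so
$$\int_{\Sigma\cap B_{3/2}}s\,\Theta^2\le Cm.\tag{3.3}$$

*b) A Lipschitz function close to $v$.* Let $r=\mu^{1/(2n)}$ and $\delta=r^{1/(n+1)}$. For $x\in B_{3/2}$, let $v_r(x)$ be the mean of $v$ over $B_r(x)$. The mean of $t$ over this ball is at most $1+Cr^n$. Hence
$$\|\nabla v_r\|\le1+Cr^n,\qquad\int_{B_r(x)}|v-v_r(x)|\le Cr^{n+1}.$$
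Apply Lemma 3.1 to $v$ and to $-v$, with $M=1$ and $\varepsilon=\delta$. Each of the sets $\{v>v(x)-\delta\}$ and $\{v<v(x)+\delta\}$ has measure at least $(\delta r)^n/C$ in $B_r(x)$. It follows that
$$|v(x)-v_r(x)|\le\delta+Cr\delta^{-n}\le C\delta.$$
Dividing $v_r$ by $1+Cr^n$ and extending it, we obtain a $1$-Lipschitz function $w$ on $\mathbb R^n$ with $|w|\le\frac14$ and $|v-w|\le C\delta$ on $B_{3/2}$.

*c) Smoothing.* Let $\varphi$ be the probability density proportional to $\exp(-\sqrt{1+\|y\|^2})$, so that $\|\nabla\varphi\|\le\varphi$. Set
$$\rho=\delta^{1-1/(2n)},\qquad V(x)=\int w(x+\rho y)\varphi(y)\,dy.$$
Then $|V|\le\frac14$ and $\|\nabla V\|\le1$. For a unit vector $e$, put $d=1-\langle e,\nabla V(x)\rangle\in[0,2]$. We claim that
$$\|e-\nabla V(x)\|^2\le2d,\qquad\|D^2V(x)e\|\le d/\rho,\qquad|V(x)-w(x)|\le C\rho\,d^{1/(2n)}.\tag{3.4}$$

The first inequality follows from $\|\nabla V\|\le1$. For the second, note that $1-\langle e,\nabla V\rangle$ is the convolution of the nonnegative function $1-\langle e,\nabla w\rangle$ with a kernel whose gradient is bounded by $1/\rho$ times the kernel.

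For the third, since $\varphi$ is even,
$$V(x)-w(x)=\rho\int_0^1\!\!\int\langle\nabla w(x+\rho\tau y)-e,\,y\rangle\varphi(y)\,dy\,d\tau.$$
We have $\int\|\nabla w(x+\rho y)-e\|^2\varphi(y)\,dy\le2d$ and $\varphi(y/\tau)\le\varphi(y)$. By Schwarz's inequality and a change of variables, the inner integral is bounded in absolute value by
$$C\min\{1,\tau^{-n/2}d^{1/2}\}\le C\tau^{-1/2}d^{1/(2n)}.$$
This proves (3.4). From now on we take $e=\nu(x)$, so that $d=1-V_\nu$.

*d) The field $\nu$ is close to $\nabla V$.* Let $\chi=(1-1/s)_+$, and let now $\zeta\in C_c^\infty(B_{3/2})$ be a cut-off function equal to $1$ on $B_1$. Then $|\operatorname{div}(\chi^2\zeta^2p)|\le C\chi\zeta s\Theta$. On $\Sigma$ we have $(v-V)_\nu=t-V_\nu\ge d$. Therefore $X=\int\chi^2\zeta^2s\,d$ satisfies
$$X\le-\int(v-V)\operatorname{div}(\chi^2\zeta^2p)\le C\int\big(\delta+\rho\,d^{1/(2n)}\big)\chi\zeta s\Theta.$$
By (3.3) and Hölder's inequality,
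$$X\le C\delta m+C\rho\,X^{1/(2n)}m^{1-1/(2n)}.$$
Young's inequality and the choice of $\rho$ give $X\le C\delta m$. Using (3.3) again,
$$\mathcal R:=\int_{B_1\cap\{s>2\}}s\Big(\Theta\sqrt d+\frac d\rho\Big)\le C\Big(\delta^{1/2}+\frac\delta\rho\Big)m\le C\mu^cm.\tag{3.5}$$

*e) The comparison.* Set
$$\eta=\frac1{2n},\qquad\sigma=s^{-\eta},\qquad b=\frac12-\|x\|^2+2V^2,\qquad z=b-\sigma,$$
and $G=z_+^\ell$, $G'=\ell z_+^{\ell-1}$. On $\{z>0\}$ we have $\|x\|^2<\frac58$ and $\sigma<\frac58$, hence $s>2$. On this set, moreover, $G\le G'\le C$ and $|\sigma_\nu|+|z_\nu|\le C\Theta$.

We use (3.2) with $\Psi=s\sigma G$. From $\sigma_\nu=\eta\sigma(H-h/s)$ we get
$$\operatorname{div}(\Psi\nu)=(1-\eta)\sigma Gh+\eta s\sigma GH+s\sigma G'z_\nu,\qquad\eta\sigma H=b_\nu-z_\nu+\eta\sigma h/s.$$
Consequently,
$$\frac1n\Psi H^2-H\operatorname{div}(\Psi\nu)=\sigma G\big[\eta sH^2-(1-\eta)hH\big]+G'\Big[\frac s\eta z_\nu^2-\sigma hz_\nu\Big]-\frac1\eta b_\nu\langle p,\nabla G\rangle.$$
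Completing the squares, the first two terms on the right are at least $-Ch^2G'$. With $a=s\sigma G'$, inequality (3.2) gives
$$-2n\int b_\nu\langle p,\nabla G\rangle+\int a\langle\kappa,\nabla b\rangle\le C\int h^2G'.\tag{3.6}$$

To estimate the first integral, introduce the smooth function $\beta=4V-2\langle x,\nabla V\rangle$. By (3.4), on $\{z>0\}$,
$$|b_\nu-\beta|\le C\sqrt d,\qquad\beta_\nu=2(1-d)-2\langle x,D^2V\nu\rangle\ge2-Cd/\rho.$$
Since $|\langle p,\nabla G\rangle|\le Cs\Theta$ and $|h\beta|\le s+Ch^2$, we obtain
$$-\int b_\nu\langle p,\nabla G\rangle\ge\int G(s\beta_\nu+h\beta)-C\mathcal R\ge\int sG-C\int h^2G'-C\mathcal R.$$

In the second integral, write $\kappa=(\nu-\nabla V)_\nu+D^2V\nu$ and integrate by parts:
$$\int a\langle\kappa,\nabla b\rangle=-\int\big\langle\nu-\nabla V,\ \operatorname{div}(a\nu)\nabla b+aD^2b\,\nu\big\rangle+\int a\langle D^2V\nu,\nabla b\rangle.$$
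On $\{z>0\}$ we have $a\le Cs$, $\|\nabla b\|\le C$ and, because $\ell\ge2$, $|\operatorname{div}(a\nu)|\le Cs\Theta$. Also
$$\|D^2b\,\nu\|=\|-2\nu+4V_\nu\nabla V+4VD^2V\nu\|\le C(1+d/\rho).$$
By (3.4), the second integral is at most $C\mathcal R$ in absolute value.

Thus (3.6) becomes $\int sz_+^\ell\le C\int h^2z_+^{\ell-1}+C\mathcal R$. By Young's inequality,
$$\int sz_+^\ell\le C\int_{B_2}|h|^{2\ell}+C\mathcal R.$$
On $B_{1/2}\cap\{s>L\}$ we have $z\ge\frac14-\frac18$. Together with (3.5), this proves the lemma. $\square$

We now remove the bound on $h$ from the estimate.

**Proposition 3.3.** *For $1<q<\infty$ there are $K_q\ge8$ and $r_q\in(0,1)$, depending only on $n$ and $q$, such that every solution of (3.1) with $|v|\le1$ on $B_2$ satisfies*
$$\|p\|_{L^q(B_{r_q})}\le C\lambda_0,\qquad\lambda_0=f'(K_q)+\|h\|_{L^q(B_2)}.$$

*Proof.* Fix integers $\ell\ge2$ and $N$ with $2\ell>q$ and $cN>q$. Set $K_q=8\cdot4^N$ and $r_q=4^{-N}$. Let $\lambda\ge\lambda_0$.

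*a) Decomposition at height $\lambda$.* Let $\tilde v$ be the unique minimizer of
$$\int_{B_2}[F(\nabla w)+\lambda|w-v|]\qquad\text{on }v+W_0^{1,2}(B_2).$$
Truncation to $[-1,1]$ increases neither term, so $|\tilde v|\le1$. The field $\tilde p=\nabla F(\nabla\tilde v)$ satisfies $\operatorname{div}\tilde p=\tilde h$, where $|\tilde h|\le\lambda$ and $\tilde h=\lambda\operatorname{sign}(\tilde v-v)$ on $E=\{\tilde v\ne v\}$. Almost everywhere outside $E$ we have $\tilde p=p$. Both fields are in $W^{1,2}_{loc}$, so also $\tilde h=h$ a.e. there.

Test the difference of the two equations with the truncation of $(\tilde v-v)/\varepsilon$ to $[-1,1]$. Using the monotonicity of $\nabla F$ and letting $\varepsilon\to0$, we get $\lambda|E|\le\int_E|h|$. It follows that
$$|E|\le\frac2\lambda\int_{\{|h|>\lambda/2\}}|h|,\qquad\int|\tilde h|\le\int|h|,\qquad\int|\tilde h|^{2\ell}\le\lambda^{2\ell}|E|+\int_{\{|h|\le\lambda\}}|h|^{2\ell},\tag{3.7}$$
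all integrals being taken in $B_2$. With $\tilde s=\|\tilde p\|$ and $\tilde t=\|\nabla\tilde v\|$, Lemma 2.2 gives $\int_{B_1}\tilde s\tilde t\le C\lambda_0$.

*b) Iteration.* For $0\le j\le N$, set
$$m_j=\frac1\lambda\int_{B_{4^{-j}}\cap\{\tilde s>L^j\lambda\}}\tilde s.$$
Since $\tilde s>\lambda$ implies $\tilde t>K_q$, we have $m_0\le C$.

Let $R=4^{-j}/2$ and define $k\ge K_q$ by $f'(k)=L^j\lambda$. The function $y\mapsto\tilde v(Ry)/(kR)$ solves (3.1) for the regular integrand with derivative $\tau\mapsto f'(k\tau)/(L^j\lambda)$, with right-hand side $R\tilde h(Ry)/(L^j\lambda)$. It satisfies the assumptions of Lemma 3.2, and the corresponding $\mu$ is at most $C\lambda^{-1}\int_{B_1}\tilde s\tilde t\le C\lambda_0/\lambda$. Hence
$$m_{j+1}\le C\lambda^{-2\ell}\int_{B_2}|\tilde h|^{2\ell}+C(\lambda_0/\lambda)^c\,m_j.$$
After $N$ steps, using (3.7), we obtain
$$|B_{r_q}\cap\{s>L^N\lambda\}|\le|E|+m_N\le\frac C\lambda\int_{\{|h|>\lambda/2\}}|h|+\frac C{\lambda^{2\ell}}\int_{\{|h|\le\lambda\}}|h|^{2\ell}+C\Big(\frac{\lambda_0}\lambda\Big)^{cN}.$$
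Multiply by $\lambda^{q-1}$ and integrate over $(\lambda_0,\infty)$. Since $1<q<\min\{2\ell,cN\}$, Fubini's theorem gives $\int_{B_{r_q}}s^q\le C\lambda_0^q$. $\square$

## 4. Proof of Theorem 2.1

We may assume $f(0)=0$. Fix an open set $\omega\Subset\Omega$ and $\delta\in(0,1]$.

*a) Linearization.* Put $J(v)=\int_\omega[F(\nabla v)+hv]$. Let $v\in u+W_0^{1,1}(\omega)$ be bounded, with $J(v)<\infty$. Comparing $u$ with $u+\varepsilon(v-u)$ and using convexity,
$$\int_\omega[F(\nabla v)-F(\nabla u)]+\int_\omega\frac{g(x,u+\varepsilon(v-u))-g(x,u)}\varepsilon\ge0.$$
By dominated convergence, $J(v)\ge J(u)$.

*b) Approximation.* Let $w_j$ be mollifications of $u$. They are uniformly bounded on $\omega$, and converge to $u$ a.e. and in $W^{1,1}(\omega)$. By Jensen's inequality, $\limsup\int_\omega F(\nabla w_j)\le\int_\omega F(\nabla u)$.

If $f$ is Lipschitz, set $F^k=F$ for every $k$. Otherwise, let $F^k$ be obtained by continuing $f$ affinely beyond $k$, with slope $\partial f^+(k)$. In both cases $F^k$ is convex and Lipschitz, and increases to $F$.

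Let $k_j=\max\{j,\sup_\omega\|\nabla w_j\|\}$. Mollify $F^{k_j}$ with a radial kernel and add a small positive multiple of $\|\xi\|^2$. This gives a regular $F_j(\xi)=f_j(\|\xi\|)$ with
$$F_j\ge F^{k_j}\ \text{ everywhere},\qquad F_j\le F+1/j\ \text{ for }\|\xi\|\le k_j.$$
Thus $F_j\to F$ locally uniformly, and $\limsup f_j'(k)\le\partial f^+(k)$ for every $k$.

Let $h_j$ be the truncation of $h$ to $[-j,j]$. Let $S(0)=0$, and let $S'(y)$ be the truncation of $y/\delta$ to $[-1,1]$. Set $J_j(v)=\int_\omega[F_j(\nabla v)+h_jv]$, and let $v_j$ minimize
$$J_j(v)+\int_\omega(|h_j|+1)S(v-w_j)\qquad\text{on }w_j+W_0^{1,2}(\omega).$$
Then $p_j=\nabla F_j(\nabla v_j)$ satisfies
$$\operatorname{div}p_j=\gamma_j:=h_j+(|h_j|+1)S'(v_j-w_j).$$
We have $\gamma_j\ge0$ where $v_j\ge w_j+\delta$, and $\gamma_j\le0$ where $v_j\le w_j-\delta$. By the maximum principle, the $v_j$ are uniformly bounded. Moreover,
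$$J_j(v_j)+\int_\omega S(v_j-w_j)\le J_j(w_j)\le J(u)+o(1).\tag{4.1}$$

We claim that $\liminf J_j(v_j)\ge J(u)$. If $f$ is Lipschitz, a) gives
$$J(u)\le J(v_j+u-w_j)\le J_j(v_j)+o(1).$$
Otherwise $\partial f^+(k)\to\infty$, and $\int_\omega F^k(\nabla v_j)$ is bounded uniformly in $j\ge k$ and in $k$. So the gradients $\nabla v_j$ are equi-integrable. Every subsequence then has a further subsequence converging a.e. and weakly in $W^{1,1}$ to a bounded $v\in u+W_0^{1,1}(\omega)$. Along it, $\liminf J_j(v_j)\ge\int_\omega[F^k(\nabla v)+hv]$ for every $k$. Letting $k\to\infty$ and using a), we obtain the claim.

By (4.1), $v_j\to u$ in measure and, passing to a subsequence, a.e. Since $|\gamma_j|\le2|h|+1$, it follows that $\gamma_j\to h$ in $L^q$ on every subset of $\omega$ on which $h\in L^q$, for $1\le q<\infty$.

*c) Oscillation.* Let $B_R\Subset\omega$ and $U=\operatorname{ess\,sup}_{B_R}u$. For large $j$ we have $w_j\le U$ on $B_{7R/8}$. Suppose that, for infinitely many $j$, $v_j(x_j)>U+2\delta$ at some $x_j\in B_{3R/4}$.

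Since $\gamma_j\ge0$ on $B_{7R/8}\cap\{v_j>U+\delta\}$, Lemma 3.1 applies in $B_{R/8}(x_j)$ with $\varepsilon=\delta$ and with $M$ independent of $j$. It bounds $|B_R\cap\{v_j>U+\delta\}|$ from below by a positive constant. This contradicts the convergence in measure. The same argument applies to $-v_j$, so for large $j$
$$\operatorname*{osc}_{B_{3R/4}}v_j\le\operatorname*{osc}_{B_R}u+4\delta.\tag{4.2}$$

*d) The limit in $j$.* By Lemma 2.2(ii), rescaled, $\|p_j\|\,\|\nabla v_j\|$ is bounded in $L^1_{loc}(\omega)$. By (2.2), the $p_j$ are locally equi-integrable. A subsequence converges weakly in $L^1_{loc}(\omega)$ to a field $p$ with $\operatorname{div}p=h$.

For $0\le\zeta\in C_c^\infty(\omega)$,
$$\int\zeta[F_j(\nabla v_j)+F_j^*(p_j)]=-\int v_j[\langle p_j,\nabla\zeta\rangle+\zeta\gamma_j]\longrightarrow-\int u[\langle p,\nabla\zeta\rangle+\zeta h].$$
We have $F_j\ge F^k$ for $j\ge k$, and $F_j^*(p_j)\ge\langle p_j,\xi\rangle-F_j(\xi)$ for every bounded measurable field $\xi$. By lower semicontinuity, and taking suprema over $k$ and $\xi$, the limit is at least $\int\zeta[F(\nabla u)+F^*(p)]$.

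In particular $F^*(p)\in L^1_{loc}(\omega)$. By Lemma 2.2(i) with $z=\zeta u$, the limit equals $\int\zeta\langle p,\nabla u\rangle$. Hence $F(\nabla u)+F^*(p)\le\langle p,\nabla u\rangle$ a.e., that is, $p\in\partial F(\nabla u)$ a.e. in $\omega$.

Now let $B_R\Subset\omega$ and $1<q<\infty$. Apply Proposition 3.3, rescaled, to $v_j$ in the balls $B_{R/4}(x)$, $x\in B_{R/2}$. A covering argument, (4.2) and weak lower semicontinuity give (2.1), with $\operatorname{osc}_{B_R}u+4\delta$ in place of $\operatorname{osc}_{B_R}u$.

*e) Conclusion.* Take sets $\omega_i$ increasing to $\Omega$ and $\delta_i=1/i$, and let $p^i$ be the fields just obtained. Lemma 2.2(ii), applied to $u$ and $p^i$, together with (2.2), shows that the $p^i$ are equi-integrable on compact subsets of $\Omega$. Let $p$ be a weak limit in $L^1_{loc}(\Omega)$ of a subsequence.

Then $\operatorname{div}p=h$. The sets $\partial F(\nabla u(x))$ are closed and convex, so $p$ is a selection by Mazur's lemma. Estimate (2.1) passes to the limit because $\partial f^+$ is right continuous. The construction did not depend on $q$, and the theorem is proved. $\square$

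For $f(t)=t^2$, the field $p$ is more integrable than $h$. In general there is no gain at all.

**Example 1.** *Let $n\ge2$, $1\le q<\infty$ and $\Omega=B_1$. There are $f$, $g$ and $u$ as in Theorem 2.1 such that $g_v(\cdot,u)\in L^q(\Omega)$, the set $\partial F(\nabla u(x))$ is a.e. a single point $p(x)$, and $p\notin L^r_{loc}(\Omega)$ for every $r>q$.*

Write $x=(x_1,x')$. We construct inductively:

- a smooth $u_j$ on $\overline B_1$ with $\partial_1u_j>0$, and a ball $Q_j$ on which $\nabla u_j=k_je_1$;
- a smooth, positive, nondecreasing $\phi_j$ on $[0,\infty)$, equal to a constant $\lambda_j$ on $[k_j-\varepsilon_j,\infty)$ for some $\varepsilon_j\in(0,k_j)$.

We put $p_j=\phi_j(\|\nabla u_j\|)\nabla u_j/\|\nabla u_j\|$ and $h_j=\operatorname{div}p_j$. We start from $u_0=x_1$, $\phi_0=1$ and $Q_0=B_{1/2}$. Each stage has two steps.

*Raising the slope.* Fix $k>1+\max\|\nabla u_j\|$ and place the origin at the center of $Q_j$. Take $a\in C_c^\infty(\mathbb R)$ with $-\varepsilon_j\le a'\le k-k_j$ and $a'=k-k_j$ near $0$. Take a cut-off function $\zeta(x')$ with small support, equal to $1$ near $0$. Set
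$$\tilde u=u_j+\theta\,a(x_1/\theta)\zeta(x').$$
For small $\theta$, the perturbation is supported in $Q_j$, and $\nabla\tilde u=ke_1$ on a ball $Q'\subset Q_j$ centered at the origin. Since $\|\nabla\zeta\|^2$ is bounded by a multiple of $1-\zeta$, we also have $\|\nabla\tilde u\|\le k$ everywhere for small $\theta$.

In $Q_j$ the new field is $\lambda_j\nabla\tilde u/\|\nabla\tilde u\|$. Its derivatives are bounded independently of $\theta$, and it differs from $\lambda_je_1$ on a set of measure $O(\theta)$. So the changes in $p_j$ and $h_j$ tend to $0$ in $L^q$ as $\theta\to0$.

*Raising the field.* Take $w\in C_c^\infty(Q')$ with $\nabla w=e_1$ near $0$, and let $w_\tau(x)=w(x_1,x'/\tau)$ for $0<\tau\le1$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. For $\Lambda>\lambda_j$, set
$$u_{j+1}=\tilde u+\varepsilon w_\tau,\qquad\phi_{j+1}(t)=\phi_j(t)+(\Lambda-\lambda_j)\chi\Big(\frac{t-k}\varepsilon\Big).$$
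This step changes neither the function nor the field outside $Q'$. In $Q'$, as $\varepsilon\to0$,
$$p_{j+1}\to\big[\lambda_j+(\Lambda-\lambda_j)\chi(\partial_1w_\tau)\big]e_1\quad\text{in }C^1.$$
For small $\varepsilon$, the $q$-th powers of the $L^q$ norms of the changes in the field and in its divergence are therefore at most $C_j\Lambda^q\tau^{n-1}$. The same bound holds for the change in $\int\|p_j\|\,\|\nabla u_j\|$.

On an open set of measure $c_j\tau^{n-1}$ we have $\nabla u_{j+1}=(k+\varepsilon)e_1$ and $\|p_{j+1}\|=\Lambda$. Here $C_j$ and $c_j$ are positive and do not depend on $\Lambda$, $\tau$ or $\varepsilon$. We fix the product $\Lambda^q\tau^{n-1}$ to be small. Then we take $\Lambda\ge j+2$ so large that
$$c_j\tau^{n-1}\Lambda^{q+1/(j+1)}\ge1,$$
and finally we take $\varepsilon$ small. We let $\lambda_{j+1}=\Lambda$ and $k_{j+1}=k+\varepsilon$, and let $Q_{j+1}$ be a ball of radius less than $2^{-j}$ in that open set.

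*The limit.* Choose the parameters so that all the changes are summable. Then $u_j\to u$ uniformly and in $W^{1,1}$, $p_j\to p$ and $h_j\to h$ in $L^q$, and $\|p\|\,\|\nabla u\|\in L^1$. On each bounded interval the $\phi_j$ are eventually equal to a function $\phi$. With $f(t)=\int_0^{|t|}\phi$, we have $\partial F(\nabla u)=\{p\}$ a.e. and $\operatorname{div}p=h$. Later stages keep $\|p\|\ge\lambda_{j+1}$ on $Q_{j+1}$. Hence, for $r>q$,
$$\int_{B_{1/2}}\|p\|^r\ge\lambda_{j+1}^{\,r-q-1/(j+1)}\longrightarrow\infty.$$

Finally, let $g(x,v)=h(x)T(v)$, where $T\in C^1$ is bounded, $0\le T'\le1$, and $T(v)=v$ for $|v|\le\sup|u|$. Let $v\in u+W_0^{1,1}(\Omega)$ with $F(\nabla v)\in L^1$. Using Lemma 2.2(i) and the fact that $p$ is constant near $\partial\Omega$, we get
$$\int[F(\nabla v)-F(\nabla u)]\ge\int\langle p,\nabla(T(v)-u)\rangle=-\int h\,(T(v)-u).$$
So $u$ is a solution.

**Example 2.** *If $f$ is not constant and (1.2) fails for every $K$, there are a bounded open set $\Omega$ and a solution, with $g=0$, for which no selection is in $L^1(\Omega)$.*

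Choose points of differentiability $t_j\ge j$ with $f(t_j)\ge2^{nj}$ and $f'(t_j)\ge2^jf(t_j)$. Let $\Omega$ be a bounded union of disjoint balls with centers $x_j$ and measures $1/(j^2f(t_j))$. On the $j$-th ball set $u=t_j\langle e_1,x-x_j\rangle$. By Jensen's inequality, $u$ is a solution for its own boundary values. The only selection satisfies $\int_\Omega\|p\|\ge\sum_j2^j/j^2=\infty$.

## References

[1] L. Beck and G. Mingione, *Lipschitz bounds and nonuniform ellipticity*, Comm. Pure Appl. Math. 73 (2020), 944–1034.

[2] G. Bonfanti and A. Cellina, *The validity of the Euler–Lagrange equation*, Discrete Contin. Dyn. Syst. 28 (2010), 511–517.

[3] P. Bousquet, *The Euler equation in the multiple integrals calculus of variations*, SIAM J. Control Optim. 51 (2013), 1047–1062.

[4] H. Brezis, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*, Springer, New York, 2011.

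[5] A. Caielli and A. Cellina, *The validity of the Euler–Lagrange equation for solutions to variational functionals with fast growth*, Libertas Math. (N.S.) 33 (2013), 1–12.

[6] M. Carozza, J. Kristensen and A. Passarelli di Napoli, *On the validity of the Euler–Lagrange system*, Commun. Pure Appl. Anal. 14 (2015), 51–62.

[7] A. Cellina, *The Euler Lagrange equation and the Pontriagin maximum principle*, Boll. Unione Mat. Ital. Sez. B (8) 8 (2005), 323–347.

[8] A. Cellina and M. Mazzola, *Necessary conditions for solutions to variational problems*, SIAM J. Control Optim. 48 (2009), 2977–2983.

[9] A. Cianchi and V. Maz'ya, *Second-order two-sided estimates in nonlinear elliptic problems*, Arch. Ration. Mech. Anal. 229 (2018), 569–599.

[10] L. De Pascale, L. C. Evans and A. Pratelli, *Integral estimates for transport densities*, Bull. London Math. Soc. 36 (2004), 383–395.

[11] L. De Pascale and A. Pratelli, *Sharp summability for Monge transport density via interpolation*, ESAIM Control Optim. Calc. Var. 10 (2004), 549–552.

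[12] M. Degiovanni and M. Marzocchi, *On the Euler–Lagrange equation for functionals of the calculus of variations without upper growth conditions*, SIAM J. Control Optim. 48 (2009), 2857–2870.

[13] M. Eleuteri, S. Perrotta and G. Treu, *Local Lipschitz continuity for energy integrals under unified general growth of fast and slow type*, arXiv:2607.29425 (2026).

[14] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, Berlin, 2001.

[15] E. Giusti, *Direct Methods in the Calculus of Variations*, World Scientific, Singapore, 2003.

[16] B. Gustafsson and M. Sakai, *Properties of some balayage operators, with applications to quadrature domains and moving boundary problems*, Nonlinear Anal. 22 (1994), 1221–1245.

[17] L. Koch and J. Kristensen, *On the validity of the Euler–Lagrange system without growth assumptions*, arXiv:2203.00333 (2022).

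[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[19] F. Santambrogio, *Absolute continuity and summability of transport densities: simpler proofs and new estimates*, Calc. Var. Partial Differential Equations 36 (2009), 343–354.
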